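\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{con}{Condition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathbb L_N}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\wh}{\widehat}
\newcommand{\Qo}{\widehat Q^{\mathrm{or}}}
\newcommand{\Mw}{\widehat M^{\mathrm{drw}}}
\newcommand{\Mi}{\widehat M^{\mathrm{imp}}}

\begin{document}

\title{\Large\textbf{One Transferred Sample for General Estimating Equations:\\ A Sharp Efficiency Threshold in H\"older Models}}
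\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under covariate shift, we ask when a labeled source sample and an unlabeled target sample can be turned into one data set, with nonnegative weights, that is efficient for every smooth estimating function chosen afterwards. We work with comparable sample sizes, densities bounded above and below, covariates on a torus of dimension $d\ge2$, and a response in a cube of dimension $1\le k\le 2d$. The density ratio, the conditional density and the estimating functions have known H\"older smoothness $\beta_1,\beta_2,\gamma>0$. We prove that a data set that is efficient uniformly over these classes exists if and only if $\beta_1+\beta_2>d/2$ and
\[
\beta_1+\gamma>\frac d2\qquad\text{or}\qquad \beta_2+\gamma>\frac d2+\frac{k(d-4)_+}{2d+4}.
\]
When $\beta_1+\beta_2>d/2$ and both displayed inequalities fail, we find the exact exponent of the minimax error. In that region an orthogonal estimator with signed weights is efficient, while no method that outputs a probability distribution is. The optimal data set is obtained by calibrating either density ratio weights or a new imputation scheme. Above the threshold, replicates of it give Wilks' theorem for the empirical likelihood, and the analyst estimates no nuisance function.
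\end{abstract}

\section{Introduction}

In transfer learning under covariate shift, responses are recorded in a source population $P$, while the questions concern a target population $Q$ in which only covariates are seen. The usual remedies reweight the source observations, match them to target observations, impute the missing responses, or train a generator. All of them output a probability distribution that stands in for $Q$. We call such an output a \emph{transferred sample}. It is prepared once and can be passed to analysts whose questions were unknown at the time. Probabilities computed from it lie in $[0,1]$, and convex losses averaged over it remain convex.

Yan and Chen (2024) studied parameters defined by general estimating equations (GEE), $\E_Q\,\mathbf g(Z,\theta_0)=0$, in this setting. Their orthogonal equation needs the conditional mean of $\mathbf g(Z,\theta)$ at every $\theta$, and they obtain all of these from one set of imputations. Their procedure thus integrates $\mathbf g$ against a random measure that depends on neither $\theta$ nor $\mathbf g$. This measure has a negative part, since the imputations at the source covariates are subtracted. It is this subtraction that lets the smoothness of one nuisance function make up for the roughness of the other.

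This paper determines when the same efficiency can be had from a transferred sample, and how much is lost otherwise, in H\"older models with bounded densities. The answer depends on the smoothness of the estimating functions as well as on that of the two nuisance functions. With more than four covariates it also depends on the dimension of the response.

\subsection{Related works}

\paragraph{Matching and imputation}
The aim of serving many analysts with one completed file goes back to Rubin (1987); see also Meng (1994). Wang and Chen (2009) developed kernel imputation for GEE. The bias of matching grows with the dimension (Abadie and Imbens, 2006). Portier et al.\ (2023) labeled the target sample by nearest neighbors and obtained an error of order $N^{-1/2}+N^{-1/d}$ under a Lipschitz condition; see also Pashmchi et al.\ (2025). Holzmann and Meister (2024) reached the parametric rate when the regression function has smoothness $d/2$, by local polynomial fits whose weights may be negative.

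\paragraph{Minimal smoothness}
For one prespecified mean with missing responses, the critical condition is that the smoothness indices of the two nuisance functions sum to $d/2$ (Robins et al., 2008, 2009). Liu et al.\ (2017) and Newey and Robins (2018) developed estimators that avoid estimating the covariate density. That theory lets the estimator depend on the estimand and places no sign constraint on it.

\paragraph{One estimate for many parameters}
Bickel and Ritov (2003), Kim et al.\ (2022) and Cho et al.\ (2023) studied single fits that can be plugged into many problems. Luedtke and Fukumizu (2025) proved doubly robust guarantees for generative models of a counterfactual outcome, under an entropy condition on the loss class. These works do not identify the smoothness at which a nonnegative output ceases to be efficient.

\subsection{Our contributions}

All results are for the model in Conditions \ref{con:model} and \ref{con:size} below. The upper bounds for transferred samples also use Condition \ref{con:dim}.

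First, we give a necessary and sufficient condition for the existence of an efficient transferred sample, including the boundary cases. Where nonnegativity is the binding constraint, we find the minimax exponent.

Second, we prove a lower bound that applies to every method whose output is a probability measure. The usual testing arguments cannot give it, because in the region of interest each mean is estimable at the root-$N$ rate. We instead construct a random estimating function whose posterior mean is nonpositive at every point, although its true target mean is positive.

Third, we construct an imputation scheme that attains this bound where weighting does not. Donors are assigned so that the main smoothing bias is a known convolution, however rough the covariate densities are. That bias is then removed down to the finest scale at which the weights stay nonnegative.

\subsection{Organization}

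Section \ref{sec:setup} describes the model and Section \ref{sec:main} states the threshold and the lower bounds. Section \ref{sec:con} constructs the transferred sample, and Section \ref{sec:el} treats empirical likelihood inference. Section \ref{sec:rel} compares related methods and Section \ref{sec:dis} concludes. Proofs are in the appendices.

\section{Notation and problem setup}\label{sec:setup}

Let $\cX=[0,1)^d$ with opposite faces identified, $\cY=[0,1]^k$ with $k\ge1$, and $\cZ=\cX\times\cY$. We write $z=(x,y)$, and $Mg=\int g\,dM$ for a signed measure $M$. For $\beta>0$, let $j$ be the largest integer less than $\beta$. The H\"older norm $\|u\|_{\beta}$ is the maximum of the sup norms of the partial derivatives of order at most $j$ and the $(\beta-j)$-H\"older seminorms of those of order $j$. The unit ball of $\|\cdot\|_\gamma$ on $\cZ$ is $\cG_\gamma$. Bounds written with $\lesssim$, $O$ or $o$ are uniform over the model and over $\cG_\gamma$.

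The data $\cD$ consist of two independent i.i.d.\ samples, $Z_1,\dots,Z_n\sim P$ and $X_{n+1},\dots,X_N\sim Q_X$, where $N=n+m$. Fix $\beta_1,\beta_2,\gamma>0$ and $B>1$. Procedures may depend on these constants.

\begin{con}\label{con:model}
(i) $P$ and $Q$ have densities $p(x)f(y|x)$ and $q(x)f(y|x)$, with $B^{-1}\le p\le B$. (ii) The ratio $r=q/p$ satisfies $r\ge B^{-1}$ and $\|r\|_{\beta_1}\le B$. (iii) As a function on $\cZ$, the conditional density satisfies $f\ge B^{-1}$ and $\|f\|_{\beta_2}\le B$.
\end{con}

\begin{con}\label{con:size}
$m/N\to\tau\in(0,1)$.
\end{con}

\begin{con}\label{con:dim}
$d\ge2$ and $k\le2d$.
\end{con}

Let $\cM$ be the set of pairs $(P,Q)$ satisfying Condition \ref{con:model}. Its smoothness assumptions are of the kind used by Yan and Chen (2024), who take $k=1$. Neither $p$ nor $q$ need be continuous.

For a bounded $g$, put $\mu_g(x)=\int g(x,y)f(y|x)\,dy$ and
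\[
\LL g=\frac1n\sum_{i\le n}r(X_i)\{g(Z_i)-\mu_g(X_i)\}+\frac1m\sum_{i>n}\{\mu_g(X_i)-Qg\}.
\]
This is the error of the orthogonal estimator of $Qg$ with known nuisance functions. Its variance attains the semiparametric efficiency bound (Chen et al., 2008).

\begin{definition}
A \emph{transferred sample} is a probability measure $\wh Q$ on $\cZ$ computed from $\cD$ and possibly from independent random numbers. A sequence of random measures $\wh Q$ is \emph{efficient} if, for every $\varepsilon>0$,
\[
\sup_{(P,Q)\in\cM}\ \sup_{g\in\cG_\gamma}\ \PP\big(\sqrt N\,|\wh Qg-Qg-\LL g|>\varepsilon\big)\to0 .
\]
\end{definition}

The supremum over $g$ is outside the probability. Each analyst has a fixed estimating function, unknown to the producer of $\wh Q$, and $\cG_\gamma$ need not be a Donsker class. The minimax error over transferred samples is
\[
\mathcal R_N=\inf_{\wh Q}\ \sup_{(P,Q)\in\cM}\ \sup_{g\in\cG_\gamma}\E|\wh Qg-Qg| .
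\]

\section{The efficiency threshold}\label{sec:main}

Define
\[
\alpha(t)=\min\Big\{t,\ 2+\frac{d+2}{d+k+2}\,(t-2)\Big\},\qquad s=\max\{\beta_1+\gamma,\ \alpha(\beta_2+\gamma)\}.
\]

\begin{thm}\label{thm:main}
Under Conditions \ref{con:model}--\ref{con:dim}, the following hold.

\noindent(i) An efficient transferred sample exists if and only if $\beta_1+\beta_2>d/2$ and $s>d/2$. The second inequality is equivalent to
\begin{equation}\label{eq:thr}
\beta_1+\gamma>\frac d2\qquad\text{or}\qquad\beta_2+\gamma>\frac d2+\frac{k(d-4)_+}{2d+4}.
\end{equation}

\noindent(ii) If $s\le\min(d/2,\beta_1+\beta_2)$, then $N^{-s/d}\lesssim\mathcal R_N\lesssim N^{-s/d+\varepsilon}$ for every $\varepsilon>0$.

\noindent(iii) An efficient signed measure exists if and only if $\beta_1+\beta_2>d/2$.
\end{thm}

Part (iii) is the classical threshold adapted to this model, and is included for comparison. The extra requirement \eqref{eq:thr} is therefore the exact cost of nonnegativity. As $\gamma\downarrow0$, $s$ tends to $\max\{\beta_1,\alpha(\beta_2)\}$, so the two nuisance functions no longer help each other. For example, take $d=20$, $k=1$ and $\beta_1=\beta_2=6$. A signed measure is efficient for every $\gamma$, whereas a transferred sample can be efficient only when $\gamma>4$. For Lipschitz estimating functions its best error is $N^{-7/20+o(1)}$.

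Necessity follows from the next two results.

\begin{thm}\label{thm:lower}
Under Conditions \ref{con:model} and \ref{con:size}, suppose $s\le d/2$. There are $c>0$ and $c_N\to0$ such that, for all large $N$, every transferred sample satisfies
\[
\sup_{(P,Q)\in\cM}\ \sup_{g\in\cG_\gamma,\ \|g\|_\infty\le c_N}\PP\big(Qg-\wh Qg\ge cN^{-s/d}\big)\ge c .
\]
This remains true when $Q_X$ is known to be uniform.
\end{thm}

The proof formalizes the following dilemma. Mass placed very close to the source covariates inherits the fluctuations of $p$ at the scale $\rho=N^{-1/d}$, which cannot be learned. This costs $\rho^{\beta_1+\gamma}$. Moving a response by a distance $\rho$ instead attenuates a feature of $f$ of width $h$ by a fraction $(\rho/h)^2$. Undoing the attenuation requires taking that much weight from neighboring observations, and a cube of side $h$ in $\cZ$ contains only about $Nh^{d+k}$ of them. The two quantities balance at $h=\rho^{(d+2)/(d+k+2)}$. For $\beta_2+\gamma>2$, the remaining bias is $(\rho/h)^2h^{\beta_2+\gamma}=\rho^{\alpha(\beta_2+\gamma)}$.

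\begin{prop}\label{prop:classic}
Under Conditions \ref{con:model} and \ref{con:size}, suppose $\beta_1+\beta_2\le d/2$, and let $g(z)=\cos(2\pi y_1)$. No statistic equals $Qg+\LL g+o_p(N^{-1/2})$ uniformly over $\cM$.
\end{prop}

The unfavorable function in Theorem \ref{thm:lower} changes with $N$, but the failure also occurs for fixed functions.

\begin{coro}\label{cor:baire}
Under Conditions \ref{con:model} and \ref{con:size}, suppose $s<d/2$, and fix any sequence of transferred samples. The functions $g$ for which $\wh Qg-Qg=O_p(N^{-1/2})$ uniformly over $\cM$ form a meagre subset of the Banach space $\{g:\|g\|_\gamma<\infty\}$.
\end{coro}

\section{Construction of the transferred sample}\label{sec:con}

Conditions \ref{con:model} and \ref{con:size} are in force throughout this section. We build an efficient signed measure and two nonnegative measures, and then calibrate one of the latter to the former.

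\subsection{Estimation of nuisance functions}

Fix an integer $\ell\ge\beta_1+\beta_2+\gamma$ and a small $\delta>0$. Let $\sigma\ll h\ll H$ be reciprocals of integers with
\[
L:=N\sigma^d\asymp N^\delta,\qquad h\asymp\sigma^{(d+2)/(d+k+2)},\qquad H\asymp\sigma^{d/(d+k)} .
\]
Then $NH^{d+k}\asymp L$ and $Nh^{d+k}\asymp L(\sigma/h)^2$. We take $\delta$ so small that $\sigma^{\min(\beta_1,\beta_2,\gamma,1)}+(\sigma/h)^2\lesssim1/L$.

Partition $\cX$ into \emph{blocks} of side $\sigma$, and each block into $\nu^d$ equal \emph{cells}. The constant $\nu$ is fixed in Lemma \ref{lem:pos}. Partition $\cZ$ into \emph{tiles} of side $H$. The \emph{local moments} are
\[
\sigma^{-d}\!\int_Cbp,\qquad\sigma^{-d}\!\int_Cbq,\qquad H^{-(d+k)}\!\int_Ubpf,\qquad H^{-(d+k)}\!\int_Ubp .
\]
Here $C$ is a cell, $U$ is a tile, and $b$ is a monomial of degree at most $2\ell$ in the rescaled coordinates of the block or tile. Each local moment is estimated without bias by a sample mean.

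A \emph{subsample} is a set of $n'=\lfloor N/\log N\rfloor$ source or target observations. Every ingredient below uses its own subsamples, and boundedly many are used in total. An event is \emph{overwhelming} if its probability is $1-O(N^{-A})$ for every $A$. By Bernstein's inequality, it is overwhelming that all subsample estimates of local moments have errors $O(L^{-1/4})$.

A \emph{local functional} is a quantity $\Phi(\vartheta)$, where $\vartheta$ consists of boundedly many local moments and $\Phi$ is known. We require $\Phi$ and its derivatives of each order to be bounded, uniformly in $N$ and in any evaluation points on which $\Phi$ depends. Rational functions with bounded coefficients qualify, after a smooth cutoff, if their denominators are bounded away from zero over $\cM$. We estimate local functionals by a standard Taylor expansion device; compare Nemirovski (2000).

\begin{lem}\label{lem:taylor}
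Let $\Phi$ and each of its derivatives be bounded. Let $\wh\vartheta_0,\dots,\wh\vartheta_J$ be independent unbiased estimates of a vector $\vartheta$ of fixed length. Suppose they are bounded by a power of $N$ and have errors $O(L^{-1/4})$ on an overwhelming event. For a fixed $J\ge8/\delta$, put
\[
\wh\Phi=\sum_{j=0}^J\frac1{j!}\Phi^{(j)}(\wh\vartheta_0)[\wh\vartheta_1-\wh\vartheta_0,\dots,\wh\vartheta_j-\wh\vartheta_0].
\]
Then $\E\wh\Phi=\Phi(\vartheta)+O(N^{-2})$. On the overwhelming event, $\wh\Phi=\Phi(\vartheta)+O(L^{-1/4})$, and $\wh\Phi$ is Lipschitz in $(\wh\vartheta_0,\dots,\wh\vartheta_J)$ with a bounded constant.
\end{lem}

When a quantity is a known factor times a local functional, a hat denotes that factor times $\wh\Phi$.

For $F\in\{P,Q\}$, let $\Pi_F$ be the $L_2(F_X)$ projection onto functions that are polynomials of degree at most $\ell$ on each block. Its kernel with respect to $F_X$ is denoted by $\pi_F(x,x')$. Within a block it is $\sigma^{-d}$ times a local functional, because the densities are bounded above and below. Hence $\Pi_F$ is bounded in sup norm, and $\|u-\Pi_Fu\|_\infty\lesssim\sigma^\beta\|u\|_\beta$ for $\beta\le\ell$. Operators in $x$ act on functions of $(x,y)$ with $y$ held fixed.

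\subsection{The orthogonal measure and density ratio weighting}

Since $\int brp=\int bq$, the projection $\Pi_Pr(x)$ is a local functional. It is the target of least-squares density ratio fitting (Kanamori et al., 2009). Let $\wh r(x)$ be its estimate. Let $P_*$ and $Q_*$ be the empirical measures of the source and target observations that belong to no subsample. Define
\[
\wh\mu_g(x)=\frac1{n'}\sum_i\wh\pi_P(x,X_i)g(x,Y_i),\qquad \Qo g=Q_*\wh\mu_g+P_*\{\wh r\,(g-\wh\mu_g)\},
\]
where $i$ runs over a source subsample. This is the orthogonal measure of Yan and Chen (2024), except that its nuisance estimates are undersmoothed and independent, as in Newey and Robins (2018). With fresh subsamples, the density ratio weighting measure is
\[
\Mw g=\frac1{n'}\sum_i\wh r(X_i)g(Z_i).
\]

\begin{definition}
A random signed measure $\wh M$ is \emph{stable} if it has the following properties.
\begin{enumerate}
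\item[(a)] Its total variation is bounded by a power of $N$.
\item[(b)] If any given observation is replaced by an independent copy, it is overwhelming that $\wh M$ changes by $O(1/n')$ in total variation.
\item[(c)] For each nonrandom $\phi$ with $|\phi|\le1$, supported in a cube of side $3H$, it is overwhelming that $|\wh M\phi-Q\phi|\lesssim L^{-1/4}H^{d+k}$. The constants do not depend on $\phi$.
\end{enumerate}
\end{definition}

\begin{prop}\label{prop:or}
(i) $\Qo$ is stable, and for $g\in\cG_\gamma$,
\[
\{\E(\Qo g-Qg-\LL g)^2\}^{1/2}\lesssim\sigma^{\beta_1+\beta_2}+o(N^{-1/2}).
\]
(ii) $\Mw$ is stable and is nonnegative on an overwhelming event. For $g\in\cG_\gamma$,
\[
|\E\Mw g-Qg|\lesssim\sigma^{\beta_1+\min(\beta_2,\gamma)}+N^{-2}.
\]
\end{prop}

\subsection{Imputation with a corrected hot deck}\label{sec:imp}

Let $K_\sigma$ be the periodization of the probability density proportional to $e^{-|x|/\sigma}$. Let $E_F$ denote averaging over cells with respect to $F_X$, and put
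\[
T_F=E_F+(I-E_F)\Pi_F,\qquad\Delta u=B^{-2}(K_\sigma*u-u).
\]
Write $t_F$ for the kernel of $T_F$ with respect to $F_X$. Since $I-T_F=(I-E_F)(I-\Pi_F)$, the operator $T_F$ has the same approximation order as $\Pi_F$. For functions $u,v$ on $\cX$, define
\begin{equation}\label{eq:W}
W(u,v)=\int q\,u\,\Pi_Pv+\int q\,\{E_Q(I-\Pi_Q)u\}\{E_P(I-\Pi_P)v\}+\int T_Qu\cdot\Delta T_Pv .
\end{equation}
The first term is local polynomial imputation, which has signed weights. The second adds little bias, and turns the first into a hot deck within cells up to a small signed remainder. The third spreads enough positive weight to cover this remainder.

\begin{lem}\label{lem:pos}
We have $W(u,v)=\iint u(x)q(x)w(x,x')p(x')v(x')\,dx\,dx'$, where $w(x,x')$ is $K_\sigma(x-x')$ times a local functional and $\int w(x,x')p(x')\,dx'=1$. If the constant $\nu$ is large enough, then $w(x,x')\gtrsim K_\sigma(x-x')$ for all large $N$.
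\end{lem}

We now remove the bias caused by the third term of \eqref{eq:W}, down to scale $h$. Let $\Gamma$ be smooth and compactly supported on $\mathbb R^d$, with integral one and vanishing moments of orders $1,\dots,\ell$. Let $S_1$ be convolution in $x$ with $\Gamma_h=h^{-d}\Gamma(\cdot/h)$. Let $S_2$ be the orthogonal projection in $L_2(dy)$ onto piecewise polynomials of degree at most $\ell$ on the grid of side $h$, with kernel $S_2(y,y')$. Define
\[
\lambda(z,z')=S_2(y,y')\iint t_Q(u,x)\,(\Delta\Gamma_h)(u-v)\,t_P(v,x')\,du\,dv,\qquad D(z)=P\lambda(z,\cdot).
\]
The proof of Proposition \ref{prop:imp} shows that $\lambda$ is a known factor times a local functional. Let $\wh D(z)$ be the mean of $\wh\lambda(z,\cdot)$ over a source subsample. Let $R(z)$ be the $L_2(P)$ projection of $1/f$ onto piecewise polynomials of degree at most $\ell$ on tiles. It is also a local functional. With recipients $j$ from a target subsample and donors $i$ from a source subsample, set
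\begin{equation}\label{eq:imp}
\Mi g=\frac1{n'^2}\sum_{j,i}\wh w(X_j,X_i)\,\{1-\wh D(X_j,Y_i)\wh R(Z_i)\}\,g(X_j,Y_i).
\end{equation}

\begin{prop}\label{prop:imp}
$\Mi$ is stable and is nonnegative on an overwhelming event. For $g\in\cG_\gamma$,
\[
|\E\Mi g-Qg|\lesssim\sigma^{\beta_1+\beta_2}+\sigma^{\alpha(\beta_2+\gamma)}\log N+\|g\|_\infty\,\sigma^2h^{\min(\beta_2,2)-2}H^{\beta_2}+N^{-2}.
\]
\end{prop}

Most cubes of side $h$ in $\cZ$ contain no point of a subsample, so $f$ is not estimated consistently at that scale. The correction $\wh D$ only needs to be small and to have the right expectation.

\subsection{Calibration}

Let $\wh M$ be $\Mw$ or $\Mi$, and let $M=\E\wh M$. For a tile $U$, let $b_U$ be the vector of rescaled monomials of degree at most $\ell$. Let $\{\chi_U\}$ be a smooth partition of unity on $\cZ$, where $\chi_U$ is supported in the concentric cube of side $3H$ and has derivatives of order $j$ of size $O(H^{-j})$. With $|U|=H^{d+k}$, put
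\[
G_U=\frac{M(1_Ub_Ub_U^\top)}{|U|},\qquad a_U(g)=G_U^{-1}\frac{M(1_Ub_Ug)}{|U|},\qquad\cA g=\sum_U\chi_Ub_U^\top a_U(g).
\]
By stability, $G_U$ and its inverse are bounded. Lemma \ref{lem:taylor}, applied to $J+1$ independent copies of $\wh M$, gives a symmetric estimate $\wh{G_U^{-1}}$. Take two further copies $\wh M_1,\wh M_2$, and define, for $z\in U$,
\[
\wh c_{jU}=\frac{(\Qo-\wh M_j)(\chi_Ub_U)}{|U|},\qquad\wh\zeta_j(z)=b_U(z)^\top\wh{G_U^{-1}}\,\wh c_{jU}.
\]
The calibrated measure is
\[
\wh Q^\circ=\tfrac12(1+\wh\zeta_2)\wh M_1+\tfrac12(1+\wh\zeta_1)\wh M_2 .
\]
This is a cross-fitted form of linear calibration (Deville and S\"arndal, 1992). If $\wh Q^\circ$ is nonnegative and nonzero, let $\wh Q=\wh Q^\circ/\wh Q^\circ(\cZ)$. Otherwise let $\wh Q$ be a fixed point mass. Thus $\wh Q$ is a finite weighted data set that does not depend on $g$.

\begin{thm}\label{thm:upper}
Assume Conditions \ref{con:model}--\ref{con:dim}. Use $\Mw$ if $\gamma\ge\beta_2$ or $s=\beta_1+\gamma$, and use $\Mi$ otherwise. For every sufficiently small $\delta>0$, uniformly over $\cM$ and $\cG_\gamma$,
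\[
\{\E(\wh Qg-Qg-\LL g)^2\}^{1/2}\lesssim\sigma^{\min(s,\,\beta_1+\beta_2)}\log N+o(N^{-1/2}).
\]
\end{thm}

\section{Empirical likelihood inference}\label{sec:el}

To support inference, the producer divides each sample into $\kappa$ equal groups, dropping any remainder, and releases the transferred samples $\wh Q_1,\dots,\wh Q_\kappa$ built from the groups. An analyst with an estimating function $\mathbf g(z,\theta)\in\mathbb R^{d_g}$ computes a blockwise empirical likelihood ratio (compare Kitamura, 1997),
\[
\ell_N(\theta)=-2\sup\Big\{\sum_{b=1}^\kappa\log(\kappa p_b):\ p_b\ge0,\ \sum_bp_b=1,\ \sum_bp_b\,\wh Q_b\mathbf g(\cdot,\theta)=0\Big\}.
\]

\begin{thm}\label{thm:el}
Assume Conditions \ref{con:model}--\ref{con:dim} and $\min(s,\beta_1+\beta_2)>d/2$, and take $\delta$ sufficiently small. There is a sequence $\kappa\to\infty$ with the following property. Suppose $(P,Q)\in\cM$, $Q\mathbf g(\cdot,\theta_0)=0$, the components of $\mathbf g(\cdot,\theta_0)$ have finite $\|\cdot\|_\gamma$, and $\Omega=\lim N\operatorname{Var}\{\LL\mathbf g(\cdot,\theta_0)\}$ is nonsingular. Then $\ell_N(\theta_0)\to\chi^2_{d_g}$ in distribution.
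\end{thm}

Confidence regions follow by inverting $\ell_N$. The same released files serve all such estimating functions.

\section{Related methods}\label{sec:rel}

\subsection{Orthogonal estimating equations}

For $k=1$, the sufficient condition of Yan and Chen (2024) is
\[
\frac{\beta_1}{2\beta_1+d}+\frac{\beta_2}{2\beta_2+d+1}>\frac12,\qquad\text{that is,}\qquad4\beta_1\beta_2>d(d+1).
\]
It forces $\beta_1>d/2$ or $\beta_2>(d+1)/2$, and so implies both conditions of Theorem \ref{thm:main}(i) for every $\gamma>0$. In our model, negative weights are therefore avoidable throughout their region. For a measure that does not depend on $g$, they are needed for efficiency exactly when $s\le d/2<\beta_1+\beta_2$.

\subsection{Nearest neighbor sampling}

If $\beta_1=\beta_2=1$ and $\gamma\le1$, then $s=1+\gamma$. Letting $\gamma\downarrow0$ in Theorem \ref{thm:lower} shows that, for $d\ge3$, no transferred sample improves the rate $N^{-1/d}$ of Portier et al.\ (2023) by a power of $N$ uniformly over functions bounded by one. For Lipschitz estimating functions, $d\ge4$ and $k\le2d$, the optimal rate is $N^{-2/d+o(1)}$.

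\section{Discussion}\label{sec:dis}

In the H\"older model considered here, the requirement that the output be a probability distribution changes the smoothness needed for efficient transfer, and \eqref{eq:thr} describes the change exactly.

The results have some limitations. The upper bound in Theorem \ref{thm:main}(ii) matches the lower bound only up to an arbitrarily small power of $N$. The construction uses known smoothness and many subsamples, and we make no claim about its finite-sample performance. Periodicity of the covariate domain is used in Section \ref{sec:imp}, and a boundary would need separate treatment there. We have not determined whether Theorem \ref{thm:lower} is sharp for all $k>2d$.

\appendix

\section{Proofs of the lower bounds}

The scales and auxiliary symbols in this appendix are local to each proof.

\subsection{Proof of Theorem \ref{thm:lower}}

\emph{Step 1: models and estimating functions.} Put $\beta=\max(\beta_1,\beta_2)$. Since $\alpha$ is increasing and $\alpha(t)\le t$, we have $s=\max\{\beta_1+\gamma,\alpha(\beta+\gamma)\}$. Fix a small $t_0>0$. Choose reciprocals of integers $\rho$ and $h$ such that $N\rho^d\to t_0$, with $h=\rho$ if $\beta+\gamma\le2$ and $h\sim\rho^{(d+2)/(d+k+2)}$ otherwise. Let $\kappa=\rho^2/(4h^2)$. For large $N$,
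\begin{equation}\label{eq:scales}
Nh^{d+k}\le5t_0\kappa,\qquad\kappa h^{\beta+\gamma}\asymp\rho^{\alpha(\beta+\gamma)},
\end{equation}
and $Nh^{d+k}$ decays as a power of $N$. Set $a=c_1\rho^{\beta_1}$, $\eta=c_1h^\beta$ and $\epsilon=c_2\rho^s$. Fix an integer $I$, not depending on $t_0$, such that $N(Nh^{d+k})^I\to0$ and $\eta^I=o(\kappa)$.

Center a smooth bump $\chi_j:\cX\to[0,1]$ at each point of the grid of mesh $\rho$. These are rescaled copies of one function, equal to one within sup-distance $2\rho$ of the center and zero beyond $3\rho$. Partition $\cZ$ into cubes $E_l$ of side $h$. On each $E_l$, let $\psi$ be a rescaled copy of a fixed nonzero smooth bump with values in $[0,1]$ that vanishes near the boundary. Then $\int\psi^2$ is a positive constant.

Under a base law $\varpi_0$, let $\omega$ consist of independent variables: uniform signs $v_j$, amplitudes $u_l$ uniform on $[-1,1]$, and phases $\phi_l$ uniform on $[0,2\pi]^d$. Put $e_l(x)=\prod_{i=1}^d\sqrt2\cos(x_i/h+\phi_{li})$. Under $\varpi_0$ it has mean zero and covariance $C(x,x')=\prod_i\cos\{(x_i-x_i')/h\}$. Since $0<\cos u\le1-u^2/4$ for $|u|\le1$,
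\begin{equation}\label{eq:cos}
C(x,x')-1+\kappa\le\kappa\,1\{|x-x'|_\infty\le\rho\}\qquad\text{whenever }|x-x'|_\infty\le h .
\end{equation}
Choose a polynomial $A$ with $\E_{\varpi_0}\{A(u_l)u_l^i\}=1\{i=1\}$ for $0\le i\le I$. For $z\in E_l$, define
\[
\xi(z)=u_l\psi(z)\{1+e_l(x)\},\qquad V_l(x)=A(u_l)\{e_l(x)-1+\kappa\},
\]
\[
\lambda_\omega(z)=\{1+\eta\xi(z)\}\prod_j\{1+av_j\chi_j(x)\},\qquad
g_\omega(z)=-\frac{4\epsilon}a\sum_jv_j\chi_j(x)+\frac{\epsilon}{\eta\kappa}\psi(z)V_l(x).
\]
Let $P_\omega$ have density $\lambda_\omega/\int\lambda_\omega$, and take $q\equiv1$. Then
\[
f=\frac{1+\eta\xi}{\zeta},\qquad\zeta(x)=\int(1+\eta\xi)\,dy,\qquad r=\frac1p=\frac{\int\lambda_\omega}{\zeta\prod_j(1+av_j\chi_j)} .
\]
The bumps $\chi_j$ have bounded overlap, so $\|r-1\|_{\beta_1}+\|f-1\|_{\beta_2}\lesssim c_1$. Hence $(P_\omega,Q_\omega)\in\cM$ for small $c_1$. Also
\[
\|g_\omega\|_\gamma\lesssim\frac{\epsilon}{a\rho^\gamma}+\frac{\epsilon}{\eta\kappa h^\gamma}.
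\]
By \eqref{eq:scales}, $g_\omega\in\cG_\gamma$ for small $c_2$, and both parts of $g_\omega$ are $O(h^\gamma)$ in sup norm.

\emph{Step 2: a product posterior.} Give $\omega$ the prior proportional to $(\int\lambda_\omega)^n\,\varpi_0(d\omega)$. The posterior is proportional to $\prod_{i\le n}\lambda_\omega(Z_i)\,\varpi_0(d\omega)$. Under it, all the $v_j$ and all the pairs $(u_l,\phi_l)$ are independent. We include the procedure's random numbers in $\cD$, so that $\wh Q$ is fixed given $\cD$.

Call $\cD$ regular if each $E_l$ contains at most $I$ source points and the support of each $\chi_j$ contains at most $\log N$ source covariates. By union bounds on binomial tails, this has probability tending to one, uniformly in $\omega$. Fix a regular $\cD$, and write $\E_\cD$ for the posterior expectation.

\emph{Step 3: the posterior mean of $g_\omega$ is nonpositive.} With $S_j=\sum_{i\le n}\chi_j(X_i)$,
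\begin{equation}\label{eq:tanh}
\E_\cD v_j=\tanh\Big\{\sum_{i\le n}\operatorname{artanh}(a\chi_j(X_i))\Big\}\in[aS_j/2,\ aS_j],
\end{equation}
because $aS_j=o(1)$ and $\tanh$ is subadditive on $[0,\infty)$. Let $n(x)$ be the number of source covariates within sup-distance $\rho$ of $x$. Some $\chi_j$ equals one on this whole neighborhood. Thus the first part of $g_\omega(z)$ has posterior mean at most $-2\epsilon n(x)$.

The likelihood factor $\prod_{Z_i\in E_l}\{1+\eta\xi(Z_i)\}$ is a polynomial of degree at most $I$ in $u_l$, and it equals $1+O(\eta)$. Integration against $A(u_l)$ extracts its linear coefficient. By \eqref{eq:cos}, for $z\in E_l$,
\begin{equation}\label{eq:postV}
\E_\cD V_l(x)=\frac{\eta\sum_{Z_i\in E_l}\psi(Z_i)\{C(x,X_i)-1+\kappa\}}{1+O(\eta)}\le2\eta\kappa\,n(x).
\end{equation}
Therefore $\E_\cD g_\omega(z)\le0$ for every $z$. As $\wh Q$ is nonnegative,
\begin{equation}\label{eq:neg}
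\E_\cD\wh Qg_\omega\le0 .
\end{equation}

\emph{Step 4: the posterior mean of $Q_\omega g_\omega$ is positive.} By \eqref{eq:tanh}, the first part of $g_\omega$ contributes at least $-4\epsilon\sum_jS_j\int\chi_j\ge-O(t_0\epsilon)$.

Suppose $z\in E_l$ and $E_l$ contains a source point. By the equality in \eqref{eq:postV} and $f=1+O(\eta)$, we have $\E_\cD\{f(y|x)V_l(x)\}=O(\eta)$. These cubes have total volume at most $Nh^{d+k}$. By \eqref{eq:scales}, the second part of $g_\omega$ contributes $O(t_0\epsilon)$ on them.

Suppose $E_l$ contains no source point, so that $(u_l,\phi_l)$ has its base law. Put $\upsilon=\eta u_l\{1+e_l(x)\}$. Then
\[
f(y|x)=\frac{1+\upsilon\psi(z)}{\zeta_0+\upsilon\bar\psi},\qquad\bar\psi=\int1_{E_l}(x,y')\psi(x,y')\,dy'\le h^k,
\]
where $\zeta_0=1+O(\eta)$ is independent of $(u_l,\phi_l)$. Expand in $\upsilon$ to order $I$. The remainder is $O(\eta^{I+1})=o(\eta\kappa)$. Among the other terms, only the linear one survives integration against $A(u_l)$. Its coefficient is $\psi(z)/\zeta_0-\bar\psi/\zeta_0^2=\psi(z)+o(1)$, and $\E_\cD\{\upsilon V_l(x)\}=\eta\kappa$. Hence $\E_\cD\{f(y|x)V_l(x)\}=\eta\kappa\{\psi(z)+o(1)\}$.

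Adding the contributions gives
\[
\E_\cD Q_\omega g_\omega\ge\epsilon\Big\{\int\psi^2-O(t_0)-o(1)\Big\},
\]
where the constant in $O(t_0)$ does not depend on $t_0$. For small $t_0$, this is at least $2c_3\epsilon$ with $c_3>0$.

\emph{Step 5: fluctuations.} Changing one $v_j$ changes $Q_\omega g_\omega$ by $O(h^\gamma\rho^d)$. Changing one $(u_l,\phi_l)$ changes $g_\omega$ only on $E_l$, and changes $f$ by $O(h^{d+k})$ in $L_1$. It thus changes $Q_\omega g_\omega$ by $O(h^{\gamma+d+k})$. By the Efron--Stein inequality, the posterior variance of $Q_\omega g_\omega$ is $O\{h^{2\gamma}(\rho^d+h^{d+k})\}=o(1/N)$. This is $o(\epsilon^2)$ since $s\le d/2$. So $Q_\omega g_\omega\ge c_3\epsilon$ with posterior probability tending to one.

Let $T=\wh Qg_\omega-\E_\cD\wh Qg_\omega$. It is a sum of independent centered terms. Each term is either a multiple of $v_j-\E_\cD v_j$, or an element of a fixed finite-dimensional space of bounded functions of $(u_l,\phi_l)$. The posterior density of each of these variables with respect to its base law lies in $[1/2,2]$. By equivalence of norms, the fourth moment of each term is at most a constant times its squared variance. Hence $\E_\cD T^4\le C_0(\E_\cD T^2)^2$. If $T$ is not identically zero, the H\"older and Cauchy--Schwarz inequalities give
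\[
C_0^{-1/2}(\E_\cD T^2)^{1/2}\le\E_\cD|T|=2\E_\cD T_-\le2(\E_\cD T^2)^{1/2}\,\PP(T<0\mid\cD)^{1/2}.
\]
In either case, \eqref{eq:neg} yields $\PP(\wh Qg_\omega\le0\mid\cD)\ge1/(4C_0)$.

Thus $Q_\omega g_\omega-\wh Qg_\omega\ge c_3\epsilon$ with probability at least $1/(4C_0)-o(1)$ under the joint law of $(\omega,\cD)$. The same bound then holds for some fixed $\omega$. \qed

\subsection{Proof of Proposition \ref{prop:classic}}

We adapt the mixture argument of Robins et al.\ (2009). Put $\beta=\beta_1+\beta_2$. Divide $\cX$ into cubes of side $\rho\sim t_0N^{-2/(2\beta+d)}$, so that $N\rho^d\lesssim1$. On each cube let $\chi$ be a rescaled copy of a nonzero smooth function with integral zero and $|\chi|\le1$, vanishing near the boundary. On cube $j$ take
\[
p=1,\qquad r=1+av_j\chi(x),\qquad f=1+bv_j'\chi(x)\cos(2\pi y_1),
\]
with signs $v_j,v_j'$, $a=c\rho^{\beta_1}$ and $b=c\rho^{\beta_2}$. For small $c$ these models lie in $\cM$. The mean $Qg$ is $\frac12ab\int\chi^2$ times the average of the $v_jv_j'$. Under a first prior, all signs are independent and uniform, so this average tends to zero in probability. Under a second prior, the $v_j$ are independent and uniform and $v_j'=v_j$, so the average is one.

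The cube memberships of the observations have the same law in all these models. Given them, the cubes are independent under both mixtures. Suppose cube $j$ contains $S_j$ source and $T_j$ target points. The likelihood ratio of the second mixture to the first on this cube is $1+\bar v_j\bar v_j'$, where bars denote posterior means under the first prior. The $\tanh$ formula in \eqref{eq:tanh} gives $|\bar v_j|\le aT_j$ and $|\bar v_j'|\le bS_j$. Bounding the Kullback--Leibler divergence on each cube by the $\chi^2$ divergence, the total is at most
\[
a^2b^2\sum_j\E S_j^2\,\E T_j^2\lesssim N^2\rho^{d+2\beta}.
\]
For small $t_0$, the mixtures are therefore within total variation distance $1/2$. So $Qg$ cannot be estimated with uniform error $o_p(ab)$, and $ab\gtrsim N^{-1/2}$.

In these models, $\LL g-n^{-1}\sum_{i\le n}g(Z_i)$ is a sum of two averages of centered terms that are uniformly $o(1)$. It is thus $o_p(N^{-1/2})$. Subtracting $n^{-1}\sum_{i\le n}g(Z_i)$ from a statistic as in the proposition would estimate $Qg$ with error $o_p(N^{-1/2})$, a contradiction. \qed

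\subsection{Proof of Corollary \ref{cor:baire}}

With $c$ from Theorem \ref{thm:lower}, let
\[
F_j=\Big\{g:\ \sup_{N\ge j}\ \sup_{\cM}\PP(\sqrt N|\wh Qg-Qg|>j)\le c/3\Big\}.
\]
These sets are closed by Fatou's lemma, and their union contains the functions in question. Suppose $F_j$ contains a ball $g_0+\varepsilon\cG_\gamma$. By linearity, $\PP(\sqrt N|\wh Qg-Qg|>2j/\varepsilon)\le2c/3$ for all $g\in\cG_\gamma$, all models and all $N\ge j$. This contradicts Theorem \ref{thm:lower}, so each $F_j$ is nowhere dense. \qed

\section{Proofs for the construction}

All statistics below are bounded by a fixed power of $N$. Complements of overwhelming events therefore contribute negligibly to their moments. In particular, the Efron--Stein inequality has the following consequence.
\begin{quote}
(ES) If it is overwhelming that resampling any given observation changes a statistic by $O(\varepsilon_N/n')$, then its variance is $O(\varepsilon_N^2N^{-1}\log^2N+N^{-2})$.
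\end{quote}
It is overwhelming that, in each subsample and in $P_*$ and $Q_*$, each block holds a fraction $O(\sigma^d)$ of the points, and each tile holds a fraction $O(H^{d+k})$ of the source points. On that event, empirical means of $K_\sigma(x-\cdot)$ and $K_{2\sigma}(x-\cdot)$ are bounded uniformly in $x$. We also use the inequality $K_\sigma(x+u)\le e^{|u|/\sigma}K_\sigma(x)$.

\subsection{Proof of Lemma \ref{lem:taylor}}

Given $\wh\vartheta_0$, the mean of $\wh\Phi$ is the Taylor polynomial of $\Phi$ of degree $J$ at $\wh\vartheta_0$, evaluated at $\vartheta$. The bias is thus $O(\E|\wh\vartheta_0-\vartheta|^{J+1})=O(N^{-2})$. As a function of $(\wh\vartheta_0,\dots,\wh\vartheta_J)$, $\wh\Phi$ has a bounded gradient within distance one of $(\vartheta,\dots,\vartheta)$, and it equals $\Phi(\vartheta)$ at that point. The other claims follow. \qed

\subsection{Proof of Proposition \ref{prop:or}}

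\emph{Stability.} Property (a) is clear. On an overwhelming event, $\wh r=r+O(L^{-1/4})$ uniformly, so $\Mw\ge0$. Resampling an observation used in $\wh r$ changes it by $O\{1/(n'\sigma^d)\}$ on at most two blocks, and these carry empirical mass $O(\sigma^d)$. Resampling an atom of $\Mw$ moves mass $O(1/n')$. This proves (b) for $\Mw$. Replacing $\wh r$ by $r$ and applying Bernstein's inequality proves (c). The same arguments apply to the term $P_*(\wh rg)$ of $\Qo$.

The terms $Q_*\wh\mu_g$ and $P_*(\wh r\wh\mu_g)$ have the form
\begin{equation}\label{eq:two}
\frac1{n_1n_2}\sum_{j,i}\wh a_{ji}\,g(X_j,Y_i),\qquad\wh a_{ji}=a(X_j,X_i)+O\{L^{-1/4}K_\sigma(X_j-X_i)\}.
\end{equation}
Here the $n_1$ recipients $j$ and the $n_2$ donors $i$ are independent samples, $n_1,n_2\ge n'$, and $a$ is nonrandom with $|a(x,x')|\lesssim K_\sigma(x-x')$. Each recipient or donor carries mass $O(1/n')$. Resampling an observation in a local moment changes $\wh a_{ji}$ by $O\{K_\sigma(X_j-X_i)/(n'\sigma^d)\}$, and only when $X_j$ or $X_i$ lies in one of two blocks. This proves (b).

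For (c), take $g=\phi$ and first replace $\wh a$ by $a$. Given the recipients, \eqref{eq:two} is an average of independent bounded terms with mean absolute value $O(H^{d+k})$. Its conditional mean is an average of the same kind over the recipients. Two applications of Bernstein's inequality bound the deviation from the mean by $L^{-1/4}H^{d+k}$ on an overwhelming event. The same bound, for $K_\sigma$ and $|\phi|$, controls the error from replacing $\wh a$. The two mean measures have densities $q\,\Pi_Pf$ and $p\,\Pi_Pr\,\Pi_Pf$, both equal to $qf+O(1/L)$. The three terms of $\Qo$ have signs $+,+,-$, so (c) follows.

\emph{Expansion of $\Qo$.} Let $\LL^*$ be $\LL$ computed from $P_*$ and $Q_*$. It differs from $\LL$ by $o(N^{-1/2})$ in $L_2$, since only $o(N)$ observations are left out. We have
\begin{align*}
\Qo g-Qg-\LL^*g={}&(Q_*-Q)(\wh\mu_g-\mu_g)+(P_*-P)\{\wh r(g-\wh\mu_g)-r(g-\mu_g)\}\\
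&-P\{(\wh r-r)(\wh\mu_g-\mu_g)\}.
\end{align*}
It is overwhelming that $\|\wh\mu_g-\mu_g\|_\infty\lesssim L^{-1/4}$. To see this, replace $\wh\pi_P$ by $\pi_P$, freeze the first argument of $g$ at the block center, and apply Bernstein's inequality to the resulting block averages. Conditioning on the subsamples then shows that the first two terms are $o(N^{-1/2})$ in $L_2$.

The estimates $\wh r$ and $\wh\mu_g$ are independent, with biases $O(\sigma^{\beta_1}+N^{-2})$ and $O(\sigma^{\beta_2}+N^{-2})$. So the third term has mean $O(\sigma^{\beta_1+\beta_2}+N^{-2})$. Resampling an observation changes one of its factors by $O(1/n')$ in $L_1$, while the other factor is uniformly $O(L^{-1/4})$. By (ES), its variance is $o(1/N)$.

\emph{Bias of $\Mw$.} Up to $O(N^{-2})$, the bias is
\[
\int p\,(\Pi_Pr-r)\mu_g=-\int p\,(r-\Pi_Pr)(\mu_g-\Pi_P\mu_g).
\]
The claim follows from $\|\mu_g\|_{\min(\beta_2,\gamma)}\lesssim1$. \qed

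\subsection{Proof of Lemma \ref{lem:pos}}

Writing the operators in \eqref{eq:W} through their kernels gives $w$. It is a polynomial in $(x,x')$ on each product of cells. It is also a rational function of the local moments in the blocks of $x$ and $x'$. Its denominators are normalized cell probabilities and Gram determinants, which are bounded below. Since $K_\sigma(x-x')$ varies by a bounded factor on a product of blocks, $w/K_\sigma$ is a local functional. Also $W(u,1)=\int qu$, which gives the normalization.

Let $u,v\ge0$ be bounded and supported in blocks $V,V'$ with centers $x_V,x_{V'}$. Put $\Theta=K_\sigma(x_V-x_{V'})\int u\int v$. It suffices to show $W(u,v)\gtrsim\Theta$. The constants below do not depend on $\nu$.

The polynomial $\Pi_Qu$ is $O(\sigma^{-d}\int u)$ on $V$, and its oscillation on a cell is $O(\nu^{-1}\sigma^{-d}\int u)$. The latter bound therefore holds for $T_Qu-E_Qu$, which vanishes off $V$. Moreover, $E_Qu\ge0$ and $\int E_Qu\asymp\int u$. The same statements hold for $v$ and $P$. Hence
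\begin{gather*}
\int T_Qu\,(K_\sigma*T_Pv)\ge c\,\Theta-O(\Theta/\nu),\qquad\int T_Qu\,T_Pv=\int E_Qu\,E_Pv+O(\Theta/\nu),\\
\int qu\,\Pi_Pv=\int q\,E_Qu\,E_P\Pi_Pv+O(\Theta/\nu).
\end{gather*}
With $\check v=v-\Pi_Pv$, the second term of \eqref{eq:W} equals
\[
\int q\,E_Qu\,E_Pv-\int q\,E_Qu\,E_P\Pi_Pv-\int p\,E_P(r\,\Pi_Qu)\,\check v .
\]
On $V$, the function $E_P(r\,\Pi_Qu)$ is within $O\{(\nu^{-1}+L^{-1})\sigma^{-d}\int u\}$ of the polynomial $r(x_V)\Pi_Qu$. That polynomial is orthogonal to $\check v$ in $L_2(P_X)$, and $\int|\check v|\lesssim\int v$. So the last integral is $O\{(\nu^{-1}+L^{-1})\Theta\}$. Altogether,
\[
W(u,v)\ge\int(q-B^{-2})\,E_Qu\,E_Pv+\{cB^{-2}-O(\nu^{-1}+L^{-1})\}\Theta .
\]
Since $q\ge B^{-2}$, a large constant $\nu$ gives the claim. \qed

\subsection{Proof of Proposition \ref{prop:imp}}

\emph{Nonnegativity.} The kernel $K_\sigma$ is symmetric and $|\nabla^2\Gamma_h|\lesssim h^{-2}K_h$. Taylor's formula gives
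\begin{equation}\label{eq:env}
|\Delta\Gamma_h(x)|\lesssim h^{-2}K_h(x)\int_{\mathbb R^d}|u|^2e^{|u|/h}\,\sigma^{-d}e^{-|u|/\sigma}\,du\lesssim(\sigma/h)^2K_h(x).
\end{equation}
Hence $\lambda(z,z')$ is a local functional times the symmetric function
\[
\Lambda(z,z')=(\sigma/h)^2h^{-k}K_h(x-x')\,1\{y,y'\text{ lie in the same cube of side }h\}.
\]
Since $Nh^{d+k}\lesssim1$, it is overwhelming that each grid cube of side $h$ in $\cZ$ contains at most $\log^2N$ source points. Then, for every source subsample,
\begin{equation}\label{eq:Lam}
\sup_z\frac1{n'}\sum_i\Lambda(z,Z_i)\lesssim\frac{(\sigma/h)^2\log^2N}{n'h^{d+k}}\lesssim L^{-1/2}.
\end{equation}
Thus $\|\wh D\|_\infty\lesssim L^{-1/2}$. Also $\wh R$ is bounded, and $\wh w\ge0$ by Lemmas \ref{lem:taylor} and \ref{lem:pos}. So $\Mi\ge0$ on an overwhelming event.

\emph{Stability.} Property (a) is clear. The measure \eqref{eq:imp} has the form \eqref{eq:two} with $a=w$. By Lemma \ref{lem:pos}, $\int w(x,x')p(x')f(y|x')\,dx'=f(y|x)+O(1/L)$. The argument after \eqref{eq:two} proves (c). It also proves (b) for recipients, donors and observations used in $\wh w$.

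Resampling an observation used in $\wh R$ changes it by at most $\varepsilon_U$ on tile $U$, where $\sum_U|U|\varepsilon_U\lesssim1/n'$. Donors in $U$ carry mass $O(|U|)$, so (b) holds in this case.

For $\wh D$, note that $K_\sigma(x-x')K_h(x-x'')\lesssim K_{2\sigma}(x-x')K_h(x'-x'')$. With \eqref{eq:Lam}, this gives
\[
\sup_{z'}\frac1{n'^2}\sum_{j,i}K_\sigma(X_j-X_i)\,\Lambda\{(X_j,Y_i),z'\}\lesssim1 .
\]
So each of the $n'$ summands of $\wh D$ affects $\Mi$ by $O(1/n')$ in total variation. Resampling an observation used in $\wh\lambda$ changes $\wh\lambda(z,z')$ by $O\{\Lambda(z,z')/(n'\sigma^d)\}$, and only if $x$ or $x'$ lies in one of two blocks. The first case involves recipients of total mass $O(\sigma^d)$, and \eqref{eq:Lam} applies. The second involves $O(n'\sigma^d)$ summands of $\wh D$, and the last display applies. In both cases the change is $O(1/n')$.

\emph{Bias.} Let $\tilde g=T_Qg$ and $\tilde f=T_Pf$. Then $\|\tilde g-g\|_\infty\lesssim\sigma^\gamma$ and $\|\tilde f-f\|_\infty\lesssim\sigma^{\beta_2}$. Let $\langle\cdot,\cdot\rangle$ be the Lebesgue inner product on $\cZ$. By the definition of $\lambda$,
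\[
D(x,y)=\int t_Q(u,x)\,(S_2S_1\Delta\tilde f)(u,y)\,du,\qquad\int qgD=\langle\tilde g,S_2S_1\Delta\tilde f\rangle .
\]
Convolution with $\nabla^2\Gamma_h$ annihilates affine functions. On balls of radius $O(h)$, $\tilde f(\cdot,y)$ is within $O(h^{\min(\beta_2,2)})$ of an affine function. Hence
\begin{equation}\label{eq:D}
\|D\|_\infty\lesssim\sigma^2\|\nabla_x^2S_1\tilde f\|_\infty\lesssim\sigma^2h^{\min(\beta_2,2)-2}.
\end{equation}

The ingredients of \eqref{eq:imp} are independent. So, up to $O(N^{-2})$, $\E\Mi$ has density
\[
q(x)\int w(x,x')p(x')f(y|x')\{1-D(x,y)R(x',y)\}\,dx' .
\]
Since $\|1/f\|_{\beta_2}\lesssim1$, we have $fR=1+O(H^{\beta_2})$. Lemma \ref{lem:pos} then gives
\[
\E\Mi g=\int W\{g(\cdot,y),f(y|\cdot)\}\,dy-\langle\tilde g,S_2S_1\Delta\tilde f\rangle+O(\|g\|_\infty\|D\|_\infty H^{\beta_2}+N^{-2}).
\]
The first term of \eqref{eq:W} contributes
\[
Qg-\int_{\cZ}p\,\{(I-\Pi_P)(rg)\}\{(I-\Pi_P)f\}=Qg+O(\sigma^{\min(\beta_1,\gamma)+\beta_2}).
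\]
The second contributes $O(\sigma^{\gamma+\beta_2})$, and the third contributes $\langle\tilde g,\Delta\tilde f\rangle$. Put $t=\beta_2+\gamma$, and note that $\sigma^{\alpha(t)}\asymp\max(\sigma^t,\sigma^2h^{t-2})$. In view of \eqref{eq:D}, it remains to bound
\begin{equation}\label{eq:left}
\langle\tilde g,(I-S_2S_1)\Delta\tilde f\rangle=\langle\tilde g,(I-S_1)\Delta\tilde f\rangle+\langle(I-S_2)\tilde g,\ S_1\Delta(I-S_2)\tilde f\rangle .
\end{equation}
The identity holds because $S_2$ is an orthogonal projection that commutes with operators in $x$. By \eqref{eq:env}, the second term is $O\{h^\gamma(\sigma/h)^2h^{\beta_2}\}=O(\sigma^2h^{t-2})$.

For the first term, fix $y$ and use Fourier series in $x$. At frequency $\xi$, the multiplier of $(I-S_1)\Delta$ is
\[
O\{\min(1,|h\xi|^\ell)\min(1,|\sigma\xi|^2)\}.
\]
Let $\sigma\lesssim u\le1$. By Jackson's theorem and the bounds on $\tilde g-g$ and $\tilde f-f$, the parts of $\tilde g$ and $\tilde f$ with $|\xi|\ge1/u$ have $L_2$ norms $O(u^\gamma)$ and $O(u^{\beta_2})$. Split the nonzero frequencies into dyadic shells $1/u\le|\xi|<2/u$ with $u>\sigma$, and a final tail. The Cauchy--Schwarz inequality on each piece bounds the first term of \eqref{eq:left} by a constant times
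\[
\sigma^t+\sum_{u\text{ dyadic},\ \sigma<u\le1}\min\{1,(h/u)^\ell\}\,\sigma^2u^{t-2}\lesssim\max(\sigma^t,\sigma^2h^{t-2})\log N .
\]
This proves the proposition. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

\emph{The operator $\cA$.} Fix a point $z_0$, and let $g_0$ be the Taylor polynomial of $g$ at $z_0$ of the largest degree less than $\gamma$. The map $g\mapsto b_U^\top a_U(g)$ reproduces polynomials of degree at most $\ell$, and $|a_U(g)|\lesssim\sup_U|g|$ by stability. Within distance $H$ of $z_0$, we thus have $\cA g-g_0=\sum_U\chi_Ub_U^\top a_U(g-g_0)$. Its derivatives of any fixed order $j$ are $O(H^{\gamma-j})$. This bounds the H\"older quotients of $\cA g-g$ at distances up to $H$. It also shows that the derivatives of $\cA g-g$ of order $j<\gamma$ are $O(H^{\gamma-j})$, which bounds the quotients at larger distances. Therefore
\begin{equation}\label{eq:A}
\|g-\cA g\|_\infty\lesssim H^\gamma,\qquad\|g-\cA g\|_\gamma\lesssim1 .
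\end{equation}

\emph{Expansion.} By stability, it is overwhelming that $\max_U|\wh c_{jU}|\lesssim L^{-1/4}$, and hence that $\wh Q^\circ$ is nonnegative and nonzero. Put $\wh a_{iU}=\wh{G_U^{-1}}\,\wh M_i(1_Ub_Ug)/|U|$. Then
\[
\wh Q^\circ g=\Qo(\cA g)+\tfrac12(\wh M_1+\wh M_2)(g-\cA g)+\tfrac12(\mathrm{Rem}_{12}+\mathrm{Rem}_{21}),
\]
where
\[
\mathrm{Rem}_{ij}=\sum_U|U|\,\{\wh a_{iU}-a_U(g)\}^\top\wh c_{jU}.
\]
The two factors in each summand are independent, and the first has mean $O(N^{-2})$. On an overwhelming event both are $O(L^{-1/4})$, uniformly in $U$. Resampling one observation changes only one of them, by amounts $\varepsilon_U$ with $\sum_U|U|\varepsilon_U\lesssim1/n'$. This follows from property (b), the bounded overlap of the $\chi_U$, and the Lipschitz property in Lemma \ref{lem:taylor}. By (ES), $\mathrm{Rem}_{ij}=o(N^{-1/2})$ in $L_2$.

By \eqref{eq:A} and (ES), $\wh M_i(g-\cA g)$ has variance $o(1/N)$, and so does $\LL(g-\cA g)$. Applying Proposition \ref{prop:or}(i) to $\cA g$, we obtain
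\begin{equation}\label{eq:exp}
\{\E(\wh Q^\circ g-Qg-\LL g)^2\}^{1/2}\lesssim|(M-Q)(g-\cA g)|+\sigma^{\beta_1+\beta_2}+o(N^{-1/2}).
\end{equation}

\emph{The bias term.} When $\Mw$ is used, $\beta_1+\min(\beta_2,\gamma)=\min(s,\beta_1+\beta_2)$. Proposition \ref{prop:or}(ii) and \eqref{eq:A} then bound \eqref{eq:exp} as required.

When $\Mi$ is used, $\gamma<\beta_2$ and $s=\alpha(t)$ with $t=\beta_2+\gamma$. By Proposition \ref{prop:imp} and \eqref{eq:A}, the only term to check is $\sigma^2h^{\min(\beta_2,2)-2}H^t$. There are three cases.
\begin{itemize}
\item Suppose $\beta_2\le2$. Since $d\ge2$, we have $H^2\lesssim h$, and so $H^t\le H^{2\gamma}\lesssim h^\gamma$. The term is $O(\sigma^2h^{t-2})=O(\sigma^s)$.
\item Suppose $\beta_2>2$ and $t\le(d+2)(d+k)/k$. The latter is equivalent to $td/(d+k)\ge(t-2)(d+2)/(d+k+2)$. So $H^t\lesssim h^{t-2}$, and the term is again $O(\sigma^s)$.
\item Otherwise the term is $O(\sigma^{2+d(d+2)/k})$. Since $k\le2d$, this is $O(\sigma^{3+d/2})$, which is $o(N^{-1/2})$ for small $\delta$.
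\end{itemize}

\emph{Normalization.} When $\wh Q^\circ$ is nonnegative and nonzero, $|\wh Qg-\wh Q^\circ g|\le|1-\wh Q^\circ1|$. Since $1\in\cG_\gamma$ and $\LL1=0$, the bound just proved applies to the right side as well. \qed

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:el}}

\subsection{Proof of Theorem \ref{thm:main}}

Recall that $\sigma\asymp N^{-(1-\delta)/d}$ and that $\LL g$ has variance $O(1/N)$. For small $\delta$, Theorem \ref{thm:upper} gives sufficiency in (i) and the upper bound in (ii). Proposition \ref{prop:or}(i) gives sufficiency in (iii).

Proposition \ref{prop:classic} shows that $\beta_1+\beta_2>d/2$ is necessary in (i) and (iii). Theorem \ref{thm:lower} gives the lower bound in (ii). The functions in that theorem satisfy $\|g\|_\infty\to0$, so $\LL g=o_p(N^{-1/2})$ for them. It therefore excludes efficiency whenever $s\le d/2$, including the case of equality. Solving $\alpha(t)>d/2$ for $t$ gives \eqref{eq:thr}. \qed

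\subsection{Proof of Theorem \ref{thm:el}}

Put $\xi_b=(N/\kappa)^{1/2}\wh Q_b\mathbf g(\cdot,\theta_0)$. These vectors are i.i.d. By Theorem \ref{thm:upper}, $\xi_b=\xi_b^0+\xi_b^1$, where $\xi_b^0$ is the normalized linear term of group $b$ and $\E|\xi_b^1|^2\to0$. That theorem is uniform over $\cM$ and $\cG_\gamma$. We can therefore let $\kappa\to\infty$, with $\kappa\le\log N$, so slowly that $\kappa\,\E|\xi_b^1|^2\to0$ for every admissible model and every $\mathbf g$.

The $\xi_b^0$ are centered, have bounded fourth moments, and converge in law to $\mathcal N(0,\Omega)$. Their sum is a normalized sum of bounded independent variables. Consequently $\kappa^{-1/2}\sum_b\xi_b\to\mathcal N(0,\Omega)$ in law, while $\kappa^{-1}\sum_b\xi_b\xi_b^\top\to\Omega$ and $\kappa^{-1/2}\max_b|\xi_b|\to0$ in probability. With probability tending to one, every open orthant contains some $\xi_b$, so zero is interior to their convex hull. Theorem 2.1 of Hjort et al.\ (2009) states that these four properties, with $\Omega$ nonsingular, imply the $\chi^2_{d_g}$ limit of $-2$ times the log empirical likelihood ratio. \qed

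\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. \emph{Econometrica}, 74, 235--267.

Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be ``plugged-in''. \emph{Ann. Statist.}, 31, 1033--1053.

Chen, X., Hong, H. and Tarozzi, A. (2008). Semiparametric efficiency in GMM models with auxiliary data. \emph{Ann. Statist.}, 36, 808--843.

Cho, B., Mukhin, Y., Gan, K. and Malenica, I. (2023). Kernel debiased plug-in estimation: simultaneous, automated debiasing without influence functions for many target parameters. arXiv:2306.08598.

Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.}, 87, 376--382.

Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. \emph{Ann. Statist.}, 37, 1079--1111.

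Holzmann, H. and Meister, A. (2024). Multivariate root-$n$-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494.

Kanamori, T., Hido, S. and Sugiyama, M. (2009). A least-squares approach to direct importance estimation. \emph{J. Mach. Learn. Res.}, 10, 1391--1445.

Kim, M. P., Kern, C., Goldwasser, S., Kreuter, F. and Reingold, O. (2022). Universal adaptability: target-independent inference that competes with propensity scoring. \emph{Proc. Natl. Acad. Sci.}, 119(4).

Kitamura, Y. (1997). Empirical likelihood methods with weakly dependent processes. \emph{Ann. Statist.}, 25, 2084--2102.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Luedtke, A. and Fukumizu, K. (2025). DoubleGen: debiased generative modeling of counterfactuals. arXiv:2509.16842.

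Meng, X.-L. (1994). Multiple-imputation inferences with uncongenial sources of input. \emph{Statist. Sci.}, 9, 538--558.

Nemirovski, A. (2000). Topics in non-parametric statistics. In \emph{Lectures on Probability Theory and Statistics (Saint-Flour, 1998)}. Springer.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Pashmchi, P., Benoit, J. and Kanagawa, M. (2025). kNNSampler: stochastic imputations for recovering missing value distributions. arXiv:2509.08366.

Portier, F., Truquet, L. and Yamane, I. (2023). Nearest neighbor sampling for covariate shift adaptation. arXiv:2312.09969.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.}, 3, 1305--1321.

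Rubin, D. B. (1987). \emph{Multiple Imputation for Nonresponse in Surveys}. Wiley.

Wang, D. and Chen, S. X. (2009). Empirical likelihood for estimating equations with missing values. \emph{Ann. Statist.}, 37, 490--517.

Yan, H. and Chen, S. X. (2024). Transfer learning for general estimating equations with diverging number of covariates. arXiv:2410.04398.

\endgroup

\end{document}
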